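# Robust Decentralized Output Feedback Control of Minimum Phase Parabolic ODE-PDE-ODE Systems with Sharp Diffusion Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper considers $n$ coupled parabolic PDEs with strictly ordered diffusion coefficients $\lambda_1>\dots>\lambda_n$, which are actuated and sensed through ODEs at opposite boundaries. The coefficients are unknown but obey known, arbitrarily large bounds. The ODEs have known relative degrees, known signs of the leading minors of their high-frequency gains, and zeros to the left of $-\alpha$ by a known margin. It is shown that one compensator, consisting of $n$ stable and strictly proper scalar filters in closed form, achieves the decay rate $\alpha$ for all such plants. For this, only the integrals $\ell_j=\int_0^1\lambda_j^{-1/2}\mathrm dz$ have to be known in addition, up to errors of order $(1+\alpha)^{-3^{n+1-j}/4}$. As $\alpha\to\infty$, each of these $n$ exponents is optimal among all finite-dimensional linear time-invariant compensators. It is also shown that the condition on the zeros cannot be dropped.

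**Index Terms**—Parabolic systems, ODE-PDE-ODE systems, robust control, decentralized control, fundamental limitations.

## I. Introduction

### A. Motivation and Literature Review

Diffusion processes with lumped actuators and sensors lead to *parabolic ODE-PDE-ODE systems*. A backstepping design for one heat equation between two ODEs is due to Wang and Krstic [2]. The closest earlier result is that of Deutscher and Gehring [1, Th. 3], who obtain a prescribed decay rate for $n$ coupled PDEs with an anti-collocated ODE measurement. Their compensator is infinite-dimensional, differentiates the output and requires ODEs of relative degree one. Moreover, all plant coefficients enter its design.

For a known plant, finite-dimensional compensators follow from general theory [3]. Recent constructions are given in [4] for cascades of heat equations and in [5] for abstract parabolic systems, the latter with robustness against sufficiently small perturbations. Large uncertainty is usually handled by adaptive, hence nonlinear, controllers (see, e.g., [6]).

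A classical alternative is *high-gain control of minimum phase plants* [7]–[9]. Its extension to infinite dimensions in [10] imposes a relative degree one condition, and sensitivity reduction for PDEs with constant coefficients is studied in [11]. The present plants pose two difficulties. They have no finite relative degree, because the $j$-th PDE attenuates signals like $\mathrm e^{-\ell_j\sqrt s}$. Furthermore, unknown couplings let a fast PDE dominate a slow one by an exponentially large factor, so that the high-frequency diagonal dominance used in [9] fails.

### B. Contributions

The first part of the paper strengthens [1, Th. 3] for ODEs whose zeros lie to the left of $-\alpha$. One compensator achieves the decay rate $\alpha$ for a whole class of plants with arbitrarily large bounded uncertainty (Theorem 1). It is finite-dimensional, decentralized, stable and free of output derivatives. Higher relative degrees, coupled Robin boundary conditions and a full advection matrix are admitted. The design combines approximate plant inversion with successive loop closing, both of which go back to [7]–[9]. The additional ingredient is a uniform estimate of the principal minors of the transfer matrix, which replaces diagonal dominance.

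The second part determines how accurately the diffusion must be known. The best tolerance for $\ell_j$ has the exact order $\alpha^{-3^{n+1-j}/4}$, that is, $\alpha^{-3/4},\alpha^{-9/4},\alpha^{-27/4},\dots$ from the slowest PDE to the fastest (Theorem 2 and Corollary 1). Centralized or unstable compensators cannot improve these exponents. This is a parabolic counterpart of the delay margin bounds in [12], and its proof uses the conformal mapping approach to gain margins from [13].

For an exactly known plant, [1] also admits zeros to the right of $-\alpha$. Theorem 1 does not cover this case, and Proposition 1 shows that it cannot.

### C. Organization

Section II introduces the class of plants. The compensator is derived in Section III, and Section IV presents the converse results. An example follows in Section V. The longer proofs are collected in the Appendix.

*Notations:* $\mathbb C_\alpha=\{s:\operatorname{Re}s\ge-\alpha\}$, $[j]=\{1,\dots,j\}$, $[0]=\emptyset$ and
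$$\nu_j=3^{\,n+1-j}.$$
Square roots are principal, and $e_i$ is the $i$-th unit vector. The positive constants $c$ and $\bar c$ may change from line to line. Unless stated otherwise, they and all $O$-terms depend only on $n$, the relative degrees and the bound $R$ introduced below.

## II. Problem Formulation

The plant is
$$
\begin{aligned}
\partial_tx&=\Lambda(z)\partial_z^2x+\Phi(z)\partial_zx+A(z)x,\qquad z\in(0,1),\\
\partial_zx(0,t)&=Q_0x(0,t)+C_0w_0(t),\\
\partial_zx(1,t)&=Q_1x(1,t)+C_1w_1(t),\\
\dot w_0(t)&=F_0w_0(t)+B_0x(0,t),\\
\dot w_1(t)&=F_1w_1(t)+B_1x(1,t)+Bu(t),\\
y(t)&=Cw_0(t),
\end{aligned}\tag{1}
$$
with real coefficients, $x(z,t),u(t),y(t)\in\mathbb R^n$, $w_i(t)\in\mathbb R^{n_i}$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The *effective lengths* are
$$\ell_j=\int_0^1\lambda_j(z)^{-1/2}\,\mathrm dz .$$
The ODEs have the transfer matrices $H_0(s)=C(sI-F_0)^{-1}B_0$ and $H_1(s)=C_1(sI-F_1)^{-1}B$. Their invariant zeros are the roots of
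$$
Z(s)=\det\begin{bmatrix}sI-F_0&-B_0\\ C&0\end{bmatrix}\det\begin{bmatrix}sI-F_1&-B\\ C_1&0\end{bmatrix}.\tag{2}
$$

Fix integers $r_{0j},r_{1j}\ge1$ and signs $\sigma_j\in\{\pm1\}$, and put $r_j=r_{0j}+r_{1j}$. For $R\ge1$ and $\alpha\ge0$, the class $\mathcal P(R,\alpha)$ consists of all plants with the following properties.

- **(A1)** The matrix $\Lambda$ is Lipschitz with $\lambda_n\ge1/R$ and $\lambda_j-\lambda_{j+1}\ge1/R$. The dimensions $n_0,n_1$, the norms of all constant matrices and the $L_\infty$-norms of $\Lambda,\Lambda',\Phi,A$ are at most $R$.
- **(A2)** The limits $\Gamma_0=\lim_{s\to\infty}\operatorname{diag}(s^{r_{0j}})H_0(s)$ and $\Gamma_1=\lim_{s\to\infty}H_1(s)\operatorname{diag}(s^{r_{1j}})$ exist. The product $g_j$ of their $j$-th leading principal minors satisfies $\sigma_1\cdots\sigma_j\,g_j\ge1/R$ for $j\in[n]$.
- **(A3)** All roots of $Z$ satisfy $\operatorname{Re}s\le-\alpha-1/R$.

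A *compensator* is a real finite-dimensional system $\dot w_c=F_cw_c+B_cy$, $u=C_cw_c+D_cy$. The closed-loop state $x_{cl}=\operatorname{col}(x,w_0,w_1,w_c)$ belongs to $X=(L_2(0,1))^n\oplus\mathbb C^{n_0+n_1+n_c}$, where $n_c=\dim w_c$. The task is to find one compensator that yields the decay rate $\alpha$ for all plants in $\mathcal P(R,\alpha)$ whose effective lengths lie in given intervals.

*Remark 1:* The conditions $\det(CB_0)\ne0$ and $\det(C_1B)\neq0$ of [1] correspond to $r_{0j}=r_{1j}=1$. Renumbering the outputs and inputs then makes all leading principal minors nonzero. Hence every plant of [1] with zeros in $\operatorname{Re}s<-\alpha$ belongs to some class $\mathcal P(R,\alpha)$. Assumptions (A2) and (A3) do not involve $\Phi,A,Q_0,Q_1,C_0,B_1$, and all three subsystems may be unstable. ◁

## III. Compensator Design

### A. Characteristic Function of the Closed-Loop System

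For $s\in\mathbb C$ and vectors $v,w_0,w_1$, let $x$ solve the initial value problem
$$\Lambda x''+\Phi x'+Ax=sx,\qquad x(0)=v,\quad x'(0)=Q_0v+C_0w_0.\tag{3}$$
Define the entire square matrix $\mathcal D(s)$ by
$$
\mathcal D(s)\begin{bmatrix}v\\w_0\\w_1\end{bmatrix}=\begin{bmatrix}x'(1)-Q_1x(1)-C_1w_1\\(sI-F_0)w_0-B_0v\\(sI-F_1)w_1-B_1x(1)\end{bmatrix},
$$
and let $\mathcal B=\operatorname{col}(0,0,B)$ and $\mathcal C=[\,0\;\;C\;\;0\,]$. The plant has the transfer matrix $G=\mathcal C\mathcal D^{-1}\mathcal B$. The feedback $u_j=-\kappa_jy_j$ leads to the *characteristic function*
$$
\chi=\det\big(\mathcal D+\mathcal B\operatorname{diag}(\kappa_j)\,\mathcal C\big)=\sum_{J\subseteq[n]}\kappa_J\Delta_J,\qquad\kappa_J=\prod_{j\in J}\kappa_j.\tag{4}
$$
The coefficients $\Delta_J$ are entire. They equal $\det\mathcal D\,\det G_J$ wherever $\mathcal D$ is invertible, with $G_J$ the principal submatrix indexed by $J$.

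**Lemma 1.** Assume (A1) and (A2). Then $\Delta_{[n]}=Z$, and
$$|\Delta_J(s)|\le\exp\big(\bar c(1+|s|^{1/2})\big),\qquad s\in\mathbb C.\tag{5}$$
For $|\arg s|\le2\pi/3$ and $|s|\ge\bar c$, the functions $\Delta_{[0]},\dots,\Delta_{[n]}$ do not vanish, and
$$|\Delta_J/\Delta_{[j]}|\le\bar c\,\mathrm e^{-c|s|^{1/2}}\qquad\text{for }J\supsetneq[j],\ j\ge0,\tag{6}$$
$$\Delta_{[j-1]}/\Delta_{[j]}=\sigma_j\gamma_j\,s^{r_j+1/2}\mathrm e^{\ell_j\sqrt s}\big(1+O(|s|^{-1/2})\big)\qquad\text{for }j\ge1,\tag{7}$$
where $\gamma_j\in[c,\bar c]$ is independent of $s$.

The proof is given in Appendix A. According to (7), the unknown couplings affect the leading term only through a positive factor.

### B. Design of a Single Loop

For $\ell,\omega>0$, integers $r\ge0$ and $1\le M\le N$, and $\mu_m=(m\pi/\ell)^2$, introduce the filter
$$
k(s)=\frac{\omega\,\ell\,(s+\mu_M)^r}{(1+s/\mu_N)^{N+r+1}}\prod_{m=1}^N\frac{s+\mu_{\max(m,M)}}{\mu_m}.\tag{8}
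$$
It is stable and strictly proper. Its numerator results from truncating
$$d(s)=s^r\sqrt s\,\sinh(\ell\sqrt s)=\ell s^{r+1}\prod_{m\ge1}(1+s/\mu_m),$$
removing one factor $s$ and moving the slow roots to $-\mu_M$.

**Lemma 2.** Let $a\ge1$, $\ell\in[1/a,a]$, $\alpha\ge0$ and $\Omega\ge2(1+\alpha)$. There are $c,\bar c$ depending only on $a$ and $r$, and parameters $\omega,M,N$ with $N\le\bar c\,\Omega^{3/2}$ and $\mu_N\ge4\Omega$, such that
$$|k(s)|\le\exp(\bar c\,\Omega^{3/2})\quad\text{and}\quad|f(s)+k(s)|\ge c,\qquad s\in\mathbb C_\alpha,$$
for every function $f$ on $\mathbb C_\alpha$ that satisfies
$$|f(s)|\le\mathrm e^{a\sqrt\Omega}\qquad\text{for }|s|\le\Omega,\tag{9}$$
$$\left|\frac{f(s)}{\gamma\,d(s)\,\mathrm e^{\delta\sqrt s}}-1\right|\le\frac18\qquad\text{for }|s|\ge\Omega\tag{10}$$
with some $\gamma\in[1/a,a]$ and $\delta\in[0,c\,\Omega^{-3/4}]$.

The proof in Appendix B provides $\omega$, $M$ and $N$ explicitly.

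### C. Stability of the Closed-Loop System

The loops are designed in the order $j=n,\dots,1$. In step $j$, the loops $1,\dots,j-1$ are treated as if their gains were infinite. This gives the main result.

**Theorem 1 (Robust stability of the closed-loop system).** For every $R\ge1$ there exist $c,\bar c>0$ with the following property. Let $\alpha\ge0$ and $\hat\ell_1,\dots,\hat\ell_n\in[R^{-1/2},R^{1/2}]$. Then there are filters $k_j$ of the form (8), with $\ell=\hat\ell_j$, $r=r_j$ and order at most $\bar c(1+\alpha)^{\nu_j/2}$, and a number $M_{cl}\ge1$ such that a minimal realization of
$$u_j=-\sigma_jk_j(s)\,y_j,\qquad j\in[n],\tag{11}$$
stabilizes every plant in $\mathcal P(R,\alpha)$ with
$$0\le\ell_j-\hat\ell_j\le c\,(1+\alpha)^{-\nu_j/4},\qquad j\in[n].\tag{12}$$
More precisely, each of these closed-loop systems generates an analytic $C_0$-semigroup on $X$, and
$$\|x_{cl}(t)\|\le M_{cl}\,\mathrm e^{-\alpha t}\|x_{cl}(0)\|,\qquad t\ge0,\quad x_{cl}(0)\in X.\tag{13}$$

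The proof is given in Appendix C.

*Remark 2:* Measurement noise enters through the bounded operator $B_c$. For $\alpha>0$, (13) therefore implies input-to-state stability with respect to bounded noise, uniformly over these plants. The noise gain may be very large, since (11) is a high-gain design. ◁

## IV. Limits of Robust Compensation

### A. Tolerances for the Effective Lengths

The exponents in (12) are already forced by a simple family of plants. Fix $0<\hat\ell_1<\dots<\hat\ell_n$, $\varepsilon\in(0,1)$ and $\delta_0\in(0,1]$ with $\hat\ell_{i+1}-\hat\ell_i\ge2\delta_0$ for all $i<n$. Let $F_0,B_0,C,F_1,C_1,B$ be arbitrary. For $a_0\in\mathbb R$ and $0\le\delta\le\delta_0$, the family $\mathcal F_j(a_0,\delta)$ consists of the plants (1) in which

- $A=a_0I$, while $\Phi,Q_0,Q_1,C_0,B_1$ vanish;
- $\Lambda=\operatorname{diag}(\ell_i^{-2})$ with $\ell_j\in[\hat\ell_j,\hat\ell_j+\delta]$ and $\ell_i=\hat\ell_i$ for $i\ne j$;
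- $B_0$ and $C_1$ are replaced by $B_0(I+E_0)$ and $(I+E_1)C_1$, where $E_0,E_1$ are real matrices of spectral norm at most $\varepsilon$.

**Theorem 2 (Bound on the tolerances).** There are $\bar c,\beta_0>0$, depending only on the $\hat\ell_i$, $\delta_0$ and $\varepsilon$, with the following property. Let $\beta=a_0+\alpha\ge\beta_0$. If one compensator leaves no closed-loop eigenvalue in $\operatorname{Re}s>-\alpha$ for any plant in $\mathcal F_j(a_0,\delta)$, then
$$\delta\le\bar c\,\beta^{-\nu_j/4}.$$

The proof in Appendix D shows that loop $n$ needs a bandwidth of order $\beta^{3/2}$, and that each step to the next faster PDE cubes this requirement. The tolerance is at most of the order of the inverse square root of the bandwidth.

**Corollary 1.** Fix $0<\hat\ell_1<\dots<\hat\ell_n$, and let $R$ and $\alpha$ be sufficiently large. If one compensator achieves the decay rate $\alpha$ for all plants in $\mathcal P(R,\alpha)$ with $0\le\ell_i-\hat\ell_i\le\delta_i$, $i\in[n]$, then $\delta_j\le\bar c\,\alpha^{-\nu_j/4}$ for every $j$. Here $\bar c$ depends only on the $\hat\ell_i$. Hence no exponent in (12) can be improved.

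*Proof:* Take integrator chains with $H_0=\operatorname{diag}(s^{-r_{0i}})$ and $H_1=\operatorname{diag}(\sigma_is^{-r_{1i}})$, and let $\varepsilon=1/2$. For each plant in $\mathcal F_j(0,\delta_0)$, the polynomial $Z$ is a nonzero constant and $\sigma_1\cdots\sigma_ig_i\ge4^{-n}$. For large $R$, this family thus lies in $\mathcal P(R,\alpha)$ for all $\alpha$. Theorem 2 gives $\min(\delta_j,\delta_0)\le\bar c\,\alpha^{-\nu_j/4}$, and the right-hand side is below $\delta_0$ for large $\alpha$. ∎

### B. Zeros of the ODE Subsystems

**Proposition 1.** Let (A1) and (A2) hold and let $Z(s_0)=0$. Then $\Phi,A,Q_0,Q_1,C_0,B_1$ can be replaced by constant real matrices such that $s_0$ belongs to the closed-loop spectrum for every compensator.

The proof is given in Appendix E. The modified plant has the same effective lengths and satisfies (A1) and (A2) for some $R$. Consequently, Theorem 1 becomes false if a zero with $\operatorname{Re}s_0>-\alpha$ is admitted.

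## V. Example

Take $n=2$ and the diffusion matrix $\Lambda(z)=\operatorname{diag}(2+2\sin\pi z,\;1.1+\sin\pi z)$ from [1]. Let $n_0=n_1=2$ and $C=B_0=C_1=B=I$. The matrices $\Phi(z),A(z),Q_0,Q_1,C_0,B_1,F_0,F_1$ are unknown and bounded by some $R\ge7$.

Here $Z=1$, $r_1=r_2=2$ and $\sigma_1=\sigma_2=1$, so that every $\alpha$ is admissible. For $\alpha\ge1$, two filters of orders $O(\alpha^{9/2})$ and $O(\alpha^{3/2})$ achieve the decay rate $\alpha$ for all these plants. The profile $\Lambda$ may also be changed arbitrarily within (A1), provided that $\ell_1$ and $\ell_2$ remain in intervals of lengths $c\,\alpha^{-9/4}$ and $c\,\alpha^{-3/4}$. In contrast, the third-order sensor used in [1] has a zero at $0.2$ and falls under Proposition 1.

## VI. Concluding Remarks

Under (A1)–(A3), the $n$ effective lengths are the only plant parameters that a linear time-invariant compensator has to know accurately, and the required accuracy has been determined up to constant factors. No optimality is claimed for the filter orders or for $M_{cl}$. The dependence of the tolerances on $R$ and the case of intersecting diffusion coefficients remain open.

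## Appendix

### A. Proof of Lemma 1

Gronwall's inequality for $\operatorname{col}(x,x'/(1+|s|^{1/2}))$ in (3) bounds all entries of $\mathcal D$ by $\exp(\bar c(1+|s|^{1/2}))$. This gives (5).

Now let $|\arg s|\le2\pi/3$ with $|s|$ large, and put $\rho=\sqrt s$, so that $\operatorname{Re}\rho\ge|\rho|/2$. The symbol $\langle\Gamma\rangle$ stands for any matrix $\Gamma+O(|\rho|^{-1})$.

*Fundamental system.* The construction follows Levinson's method [14]. Let $\Theta=\Lambda^{-1/2}=\operatorname{diag}(\theta_i)$ and $\xi_\pm=(x\pm\rho^{-1}\Theta^{-1}x')/2$. The ODE in (3) becomes
$$
\xi_\pm'=\pm\rho\Theta\xi_\pm\pm\tfrac12\big((\Theta^{-1})'-\Theta\Phi\big)\Theta(\xi_+-\xi_-)\mp\tfrac1{2\rho}\Theta A(\xi_++\xi_-).
$$
Write this as $\xi'=(\operatorname{diag}(p_i)+\mathcal N)\xi$, where $\mathcal N$ is bounded and has zero diagonal. Then $p_i=\rho\eta_i+b_i+O(|\rho|^{-1})$, with $b_i$ real, bounded and independent of $s$. By (A1), the functions $(\eta_i)=(\theta_1,\dots,\theta_n,-\theta_1,\dots,-\theta_n)$ are pairwise separated by at least $c$.

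Fix $l\in[2n]$. Put $z_i=0$ if $\eta_i\le\eta_l$ and $z_i=1$ otherwise. Then $\xi=\exp(\int_0^zp_l)\,\varphi$ is a solution if $\varphi=e_l+\mathcal T\varphi$, where
$$(\mathcal T\varphi)_i(z)=\int_{z_i}^z\exp\Big(\int_\zeta^z(p_i-p_l)\Big)(\mathcal N\varphi)_i(\zeta)\,\mathrm d\zeta .$$
For $i\ne l$, the exponential is bounded by $\bar c\,\mathrm e^{-c|\rho||z-\zeta|}$, so that $\|(\mathcal T\varphi)_i\|_\infty\le\bar c\|\varphi\|_\infty/|\rho|$. Since $\mathcal N_{ll}=0$, also $\|(\mathcal T\varphi)_l\|_\infty\le\bar c\max_{i\ne l}\|\varphi_i\|_\infty$. Hence $\|\mathcal T\|\le\bar c$, while $\|\mathcal T^2\|$ and $\|\mathcal Te_l\|_\infty$ are $O(|\rho|^{-1})$. The Neumann series yields $\varphi=e_l+O(|\rho|^{-1})$.

The general solution is therefore
$$x=\langle I\rangle X_+v_++\langle I\rangle X_-v_-,\qquad x'=\rho\Theta\big(\langle I\rangle X_+v_+-\langle I\rangle X_-v_-\big)$$
with $v_\pm\in\mathbb C^n$ and $X_\pm(z)=\operatorname{diag}\big(a_i^\pm(z)\exp(\pm\rho\int_0^z\theta_i)\big)$. The functions $a_i^\pm$ take values in $[c,\bar c]$, are independent of $s$ and equal $1$ at $z=0$.

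*Boundary conditions.* The Schur complement $\Pi$ of the $(w_0,w_1)$-block in $\mathcal D$ maps $v$ to $x'(1)-\tilde Q_1x(1)$, where $x(0)=v$ and $x'(0)=\tilde Q_0v$. The matrices $\tilde Q_i=Q_i+C_i(sI-F_i)^{-1}B_i$ are bounded. The conditions at $z=0$ give $v_-=\langle I\rangle v_+$ and $v_+=\frac12\langle I\rangle v$. As $X_-(1)$ and $X_+(1)^{-1}$ are exponentially small,
$$\Pi=\langle I\rangle\operatorname{diag}\big(t_i\rho\,\mathrm e^{\ell_i\rho}\big)\langle I\rangle,\qquad t_i=\theta_i(1)a_i^+(1)/2 .$$
Thus $\det\mathcal D=\det(sI-F_0)\det(sI-F_1)\det\Pi\ne0$ and $G=H_0\Pi^{-1}H_1$. In particular, $\Delta_{[n]}=\det\mathcal D\det G=Z$, which extends to all $s$ by analyticity.

*Minors.* Assumption (A2) and the expansion of $H_0,H_1$ at infinity give
$$G=\operatorname{diag}(s^{-r_{0i}})\,\langle\Gamma_0\rangle\operatorname{diag}\Big(\frac{\mathrm e^{-\ell_i\rho}}{t_i\rho}\Big)\langle\Gamma_1\rangle\operatorname{diag}(s^{-r_{1i}}).$$
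Expand $\det G_J$ by the Cauchy–Binet formula over the subsets of $[n]$ of size $|J|$. Since $\ell_{i+1}-\ell_i\ge c$, the exponential belonging to the subset $[\,|J|\,]$ exceeds all others in modulus by a factor of at least $\mathrm e^{c|\rho|}$. With $g_0=1$, this shows
$$
\det G_{[j]}=g_j\prod_{i\le j}\frac{\mathrm e^{-\ell_i\rho}}{t_i\rho\,s^{r_i}}\;\big(1+O(|\rho|^{-1})\big),\qquad
|\det G_J|\le\bar c\prod_{i\in J}|s|^{-r_i}\prod_{i\le|J|}\frac{|\mathrm e^{-\ell_i\rho}|}{|\rho|}.
$$
Taking quotients proves (6) and (7) with $\gamma_j=t_j|g_{j-1}/g_j|$. ∎

### B. Proof of Lemma 2

Let $M$ be the least positive integer with $\mu_M\ge4\Omega$ and $\mathrm e^{M/2}\ge a\,\mathrm e^{a\sqrt\Omega}$, and set
$$b=\mu_M,\qquad P=8(M+r+1)b,\qquad\omega=4aP,\qquad N=\lceil3a^3\omega\rceil .$$
Then $M\le\bar c\sqrt\Omega$ and $M+r+1\le N\le\bar c\,\Omega^{3/2}$. Choose the constant in the bound for $\delta$ such that $\delta\sqrt{8a\omega}\le1/10$. This ensures
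$$|\mathrm e^{\delta\sqrt s}-1|\le1/8\qquad\text{for }|s|\le8a\omega.\tag{14}$$
Throughout, $s\in\mathbb C_\alpha$. Note that $|s+\mu|\le|s+\mu'|$ whenever $0\le\mu\le\mu'$ and $\mu'\ge2\alpha$. Hence (8) gives
$$|k|\le2\omega\ell\mu_N^r(N^N/N!)^2\le2\omega\ell\mu_N^r\mathrm e^{2N}\le\exp(\bar c\,\Omega^{3/2}).$$

*Normalization.* Introduce
$$\tilde d(s)=\ell(s+b)^{r+1}\prod_{m\ge1}\frac{s+\mu_{\max(m,M)}}{\mu_m}.$$
The quotient $d/\tilde d$ is a product of $M+r+1$ factors $(s+\mu)/(s+b)$ with $0\le\mu\le b$. Therefore
$$|d/\tilde d|\le1,\qquad|d/\tilde d-1|\le\frac{P}{8|s+b|}.\tag{15}$$
For $|s|\le\Omega\le b/4$, use $b\ge8$, $M^M/M!\ge2^{M-1}$ and $1-t\ge\mathrm e^{-2t}$ on $[0,1/4]$ to obtain
$$
|\tilde d|\ge6\ell\prod_{m\le M}\frac{3M^2}{4m^2}\prod_{m>M}\Big(1-\frac{M^2}{4m^2}\Big)\ge\ell\,3^M\mathrm e^{-M/2}\ge\mathrm e^{a\sqrt\Omega}.
$$
By (9), $|f/\tilde d|\le1$ for these $s$. For $|s|\ge\Omega$ one has $\operatorname{Re}\sqrt s\ge|s|^{1/2}/2$, and thus $|\tilde d|\ge|d|\ge\ell|s|^{r+1}/2\ge1/a$. Hence $|\tilde d|\ge1/a$ on all of $\mathbb C_\alpha$.

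*Loop gain.* Write $L=k/\tilde d=\omega W/(s+b)$ with
$$W=(1+s/\mu_N)^{-(N+r+1)}\prod_{m>N}(1+s/\mu_m)^{-1}.$$
The sum $\tau$ of the numbers $1/\mu$ over all factors $(1+s/\mu)^{-1}$ of $W$ satisfies $\tau\le3\ell^2/(\pi^2N)\le1/(8a\omega)$. Each factor has modulus at most $\mathrm e^{2\alpha/\mu}$. Since $\alpha\le\omega$, all partial products are bounded by $\mathrm e^{2\alpha\tau}\le2$. Telescoping gives $|1-W|\le2\tau|s|$, and so
$$|L|\le\frac{2\omega}{|s+b|},\qquad\Big|L-\frac\omega{s+b}\Big|\le\frac1{4a}.\tag{16}$$

*Three frequency ranges.* Recall that $|s|\le|s+b|$, and note that $|s+b|\ge P$ implies $|s|\ge\Omega$. Apply (10) and (14)–(16).

1. If $|s+b|\le P$, then $|f/\tilde d|\le(9/8)^2a\le2a$ and $|L|\ge4a-1/(4a)\ge3a$.
2. If $P\le|s+b|\le8a\omega$, then $|f/(\gamma\tilde d)-1|\le(9/8)^3-1<1/2$. Thus $\operatorname{Re}(f/\tilde d)\ge1/(2a)$, while $\operatorname{Re}L\ge-1/(4a)$ because $\operatorname{Re}(s+b)>0$.
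3. If $|s+b|\ge8a\omega$, then $|\mathrm e^{\delta\sqrt s}|\ge1$ gives $|f/\tilde d|\ge(7/8)^2/a\ge1/(2a)$, while $|L|\le1/(4a)$.

In all cases $|f/\tilde d+L|\ge1/(4a)$, which yields $|f+k|\ge1/(4a^2)$. ∎

### C. Proof of Theorem 1

*Successive loop closing.* With $\kappa_j=\sigma_jk_j$, define
$$\chi_j=\sum_{J\subseteq[n]\setminus[j]}\kappa_J\Delta_{[j]\cup J},\qquad\psi_j=\sum_{J\subseteq[n]\setminus[j]}\kappa_J\Delta_{[j-1]\cup J}.$$
These functions involve only $k_{j+1},\dots,k_n$. They satisfy $\chi_n=Z$, $\chi_0=\chi$ and
$$\chi_{j-1}=\psi_j+\sigma_jk_j\chi_j=\sigma_j\chi_j\,(f_j+k_j),\qquad f_j=\sigma_j\psi_j/\chi_j.\tag{17}$$
It is shown by downward induction that the filters can be chosen such that
$$|\chi_j|\ge c\quad\text{and}\quad|k_i|\le\exp\big(\bar c(1+\alpha)^{\nu_j/6}\big),\quad i>j,\tag{18}$$
on $\mathbb C_\alpha$ for all plants in question.

The polynomial $Z$ has leading coefficient $g_n$ and degree at most $2R$. By (A2) and (A3), $|Z|\ge R^{-1-2R}$ on $\mathbb C_\alpha$. This is (18) for $j=n$.

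Assume (18) for some $j\ge1$, and put $\Omega=c_*(1+\alpha)^{\nu_j/3}$ with a large constant $c_*\ge2$. Every $s\in\mathbb C_\alpha$ with $|s|\ge\Omega$ lies in the sector of Lemma 1. For these $s$, (6) and (18) bound both $|\chi_j/\Delta_{[j]}-1|$ and $|\psi_j/\Delta_{[j-1]}-1|$ by
$$\bar c\exp\big((\bar c-c\sqrt{c_*})(1+\alpha)^{\nu_j/6}\big).$$
This tends to zero as $c_*\to\infty$, uniformly in $\alpha$. In view of (7), $c_*$ can be fixed independently of $\alpha$ and of the plant such that $f_j$ satisfies (10) with $\ell=\hat\ell_j$, $r=r_j$, $\gamma=2\gamma_j$ and $\delta=\ell_j-\hat\ell_j$. For $|s|\le\Omega$, (5) and (18) give (9) with a constant $a$ independent of $\alpha$ and of the plant. Enlarge $a$ so that $\gamma,\ell\in[1/a,a]$.

If $c$ in (12) is small enough, Lemma 2 provides one filter $k_j$ with $|f_j+k_j|\ge c$ for all plants. Its order and $\log|k_j|$ are at most $\bar c(1+\alpha)^{\nu_j/2}$, and its pole lies outside $\mathbb C_\alpha$. Since $\nu_j/2=\nu_{j-1}/6$, (17) gives (18) for $j-1$. After $n$ steps,
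$$|\chi(s)|\ge c,\qquad s\in\mathbb C_\alpha.\tag{19}$$

*Semigroup estimate.* From here on, constants may depend on $\alpha$ and the compensator, but not on the plant. Equip $(L_2(0,1))^n$ with the weight $\Lambda^{-1}$, which gives a uniformly equivalent norm. Collect the lumped states in $w$, so that $\dot w=F_{cl}w+B_{cl}\operatorname{col}(x(0),x(1))$. The closed-loop operator $\mathcal A$ is defined for $x\in(H^2(0,1))^n$ subject to the boundary conditions in (1). The operator $-\mathcal A$ is associated with the form
$$
\begin{aligned}
\mathfrak a={}&\int_0^1\big(\tilde x'^*x'-\tilde x^*\Lambda^{-1}(\Phi x'+Ax)\big)\mathrm dz-\tilde w^*\big(F_{cl}w+B_{cl}\operatorname{col}(x(0),x(1))\big)\\
&+\tilde x^*(0)\big(Q_0x(0)+C_0w_0\big)-\tilde x^*(1)\big(Q_1x(1)+C_1w_1\big)
\end{aligned}
$$
for $x,\tilde x\in(H^1(0,1))^n$. Because $|x(z)|^2\le\|x\|^2+2\|x\|\|x'\|$, this form is uniformly bounded. On the diagonal it satisfies $\operatorname{Re}\mathfrak a\ge\frac12\|x'\|^2-\bar c\|x_{cl}\|^2$.

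A densely defined closed sectorial form defines an m-sectorial operator, whose negative generates an analytic semigroup [15, Th. VI.2.1 and IX.1.24]. Consequently, $\|\mathrm e^{t\mathcal A}\|\le\mathrm e^{\bar ct}$. Moreover, there is a common sector $\mathcal S=\{|\operatorname{Im}s|\le\bar c(s_*-\operatorname{Re}s)\}$ with $s_*>0$, outside of which and on whose boundary $\|(sI-\mathcal A)^{-1}\|\le\bar c/(1+|s|)$.

For $s$ in the compact set $\mathcal S\cap\mathbb C_\alpha$, consider $(sI-\mathcal A)x_{cl}=\phi$. Eliminate $w_c$ and solve the ODE for $x$ by variation of constants. There remains a linear system for $(x(0),w_0,w_1)$ with the matrix in (4) and a right-hand side bounded by $\bar c\|\phi\|$. By (19) and Cramer's rule, the resolvent exists and is uniformly bounded on this set.

The contour in the Dunford integral for $\mathrm e^{t\mathcal A}$ can thus be moved to the boundary of $\mathcal S\cap\{\operatorname{Re}s\le-\alpha\}$. This gives (13) for $t\ge1$. For $t\le1$, it follows from $\|\mathrm e^{t\mathcal A}\|\le\mathrm e^{\bar ct}$. ∎

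### D. Proof of Theorem 2

**Lemma 3.** Let $f$ be holomorphic in $\operatorname{Re}q>0$ and real for real $q$. Assume that it omits all real values of modulus at least $h\ge1$. Then $|f'(q)|\le h/q$ for $q>0$. Furthermore, let $b,p>0$ and suppose that either

- $f$ vanishes at $p$ or more distinct points of $[b,2b]$, or
- $|f|\le\mathrm e^{-p}$ on a closed set $Y\subseteq[b,2b]$ of measure at least $b/2$.

Then
$$|f(q)|\le2h\exp\Big(-\frac p8\min\Big(\frac qb,\frac bq\Big)\Big),\qquad q>0.\tag{20}$$

*Proof:* The map $\zeta\mapsto2h\zeta/(1+\zeta^2)$ takes the unit disk conformally onto the complement of the omitted rays. Thus $f=2h\varphi/(1+\varphi^2)$ with $\varphi$ holomorphic and $|\varphi|<1$. For real $q$, $\varphi$ is real and $|\varphi|\le|f|\le2h|\varphi|$. The Schwarz–Pick lemma gives $|\varphi'(q)|\le1/(2q)$, which proves the first claim.

Let $\Psi(q,t)=\log|(q+t)/(q-t)|$. For $q>0$ and $t\in[b,2b]$,
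$$\Psi(q,t)\ge2\min(q/t,t/q)\ge\min(q/b,b/q).$$
In the first case, dividing $\varphi$ by the Blaschke factors of the zeros $t_m$ shows $\log|\varphi|\le-\sum_m\Psi(\cdot,t_m)$, and (20) follows.

In the second case, consider $V(q)=b^{-1}\int_Y\Psi(q,t)\,\mathrm dt$. This function is continuous, is harmonic in the half-plane outside $Y$, and vanishes on the imaginary axis and at infinity. On $Y$,
$$V(q)\le b^{-1}\int_b^{2b}\log\frac{4b}{|q-t|}\,\mathrm dt\le1+\log8<4 .$$
The maximum principle for subharmonic functions gives $\log|\varphi|\le-pV/4$, which implies (20). ∎

In the remainder, constants depend only on the $\hat\ell_i$, $\delta_0$ and $\varepsilon$, and $\beta$ is large.

*Step 1: Sensitivity functions.* Put $q=s+\alpha$, $\rho=\sqrt{q-\beta}$, $d_i=\ell_i\rho\sinh(\ell_i\rho)$ and $D=\operatorname{diag}(d_i)$. The functions $d_i$ are entire in $q$. The series connection of sensor, compensator and actuator has the form
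$$\dot w=\tilde Fw+\tilde B(I+E_0)x(0),\qquad\partial_zx(1)=-(I+E_1)\tilde Cw .$$
Let $K=\tilde C(sI-\tilde F)^{-1}\tilde B$. Inserting $x_i(z)=\cosh(\ell_i\rho z)x_i(0)$ shows that the closed-loop eigenvalues are the roots of
$$
\chi_{E_0,E_1}=\det\begin{bmatrix}D&(I+E_1)\tilde C\\-\tilde B(I+E_0)&sI-\tilde F\end{bmatrix}=\det(sI-\tilde F)\det\big(D+(I+E_1)K(I+E_0)\big).
$$
By assumption, there are none in $\operatorname{Re}q>0$. The matrix $U=(D+K)^{-1}$ is holomorphic there, being the upper left block of the inverse of this block matrix for $E_0=E_1=0$. Define
$$S_i=d_iU_{ii},\qquad T_i=1-S_i .$$
For $E_0=0$ and $E_1=te_ie_i^\top$ with $|t|\le\varepsilon$, one obtains $\chi_{E_0,E_1}/\chi_{0,0}=1+tT_i\ne0$. Hence Lemma 3 applies to $S_i$ and $T_i$ with $h=1+1/\varepsilon$.

*Step 2: Interaction of neighbouring loops.* Let $l=i-1\ge1$, $E_1=te_le_i^\top$ and $E_0=t'e_ie_l^\top$. Both $I+E_0$ and $I+E_1$ have determinant one, and
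$$(I+E_1)^{-1}D(I+E_0)^{-1}=D+d_i\big(tt'e_le_l^\top-te_le_i^\top-t'e_ie_l^\top\big).$$
Evaluating the resulting $2\times2$ determinant gives
$$\frac{\chi_{E_0,E_1}}{\chi_{0,0}}=(1-t\,d_iU_{il})(1-t'd_iU_{li})+tt'\,\frac{d_i}{d_l}S_lT_i .$$
For real $q>\beta$, this is a real polynomial $1+a_1t+a_2t'+a_3tt'$. It does not vanish for $|t|,|t'|\le\varepsilon$ and is therefore positive there. Averaging over pairs of corners yields $|a_1|,|a_2|\le\varepsilon^{-1}$ and $|a_3|\le\varepsilon^{-2}$. Since $(d_i/d_l)S_lT_i=a_3-a_1a_2$ and $d_i/d_l\ge\mathrm e^{(\ell_i-\ell_l)\rho}$, it follows that
$$|S_{i-1}(q)\,T_i(q)|\le2\varepsilon^{-2}\mathrm e^{-\delta_0\sqrt{q/2}},\qquad q\ge2\beta.\tag{21}$$

*Step 3: Bandwidths.* Take $\ell_j=\hat\ell_j+\delta$. It is claimed that there are constants $c_i>0$ with
$$|S_i(q_i)|\le1/4\qquad\text{at }q_i=c_i\beta^{\nu_i/2},\quad i\in[n].\tag{22}$$
The function $S_n$ vanishes at the positive roots $\beta-(m\pi/\ell_n)^2$ of $d_n$. At least $c\sqrt\beta$ of them lie in $[\beta/2,\beta]$. By (20), $|S_n(q)|\le2h\exp(-c\beta^{3/2}/q)$ for $q\ge\beta$. This proves (22) for $i=n$.

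Assume (22) for some $i\ge2$. Put $b=\vartheta^2q_i^2$ and $p=\delta_0\sqrt b/4$, where $\vartheta>0$ is fixed such that $2h\exp(-\delta_0/(32\vartheta))<3/4$. For large $\beta$, one has $b\ge\max(q_i,2\beta)$, and (21) gives $|S_{i-1}T_i|\le\mathrm e^{-2p}$ on $[b,2b]$. One of the two factors is therefore at most $\mathrm e^{-p}$ in modulus on a closed subset of measure at least $b/2$.

If this factor were $T_i$, then (20) would give
$$|T_i(q_i)|\le2h\exp\big(-\delta_0/(32\vartheta)\big)<3/4,$$
contradicting (22). Hence it is $S_{i-1}$, and (20) yields
$$|S_{i-1}(q)|\le2h\exp\big(-\delta_0b^{3/2}/(32q)\big),\qquad q\ge b .$$
As $b^{3/2}=(\vartheta c_i)^3\beta^{\nu_{i-1}/2}$, (22) holds for $i-1$ with a small constant $c_{i-1}$ and large $\beta$.

*Step 4: Variation of the length.* Write $S(q,\ell)$ for $S_j(q)$ when $\ell_j=\ell$. For real $q\ge2\beta$, the identity $\partial_\ell U_{jj}=-U_{jj}^2\,\partial_\ell d_j$ gives
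$$\partial_\ell S=S(1-S)\big(\ell^{-1}+\rho\coth(\ell\rho)\big).$$
In particular, $\partial_\ell S\ge\rho/4\ge\sqrt q/6$ wherever $S=1/2$. Lemma 3 gives $|\partial_qS|\le h/q$.

Suppose that $\delta\ge24h\,q_j^{-1/2}$. Then the curve
$$\ell(q)=\hat\ell_j+\delta-24h\big(q_j^{-1/2}-q^{-1/2}\big),\qquad q\ge q_j,$$
stays in $[\hat\ell_j,\hat\ell_j+\delta]$. The function $S(q,\ell(q))$ is at most $1/4$ at $q_j$. It tends to $1$ as $q\to\infty$, because $DU=(I+KD^{-1})^{-1}\to I$ uniformly in $\ell$. At the first point where it equals $1/2$, its derivative must be nonnegative. However, this derivative is at most
$$\frac hq-\frac{\sqrt q}{6}\cdot12h\,q^{-3/2}=-\frac hq<0 .$$
This contradiction shows $\delta<24h\,q_j^{-1/2}=\bar c\,\beta^{-\nu_j/4}$. ∎

### E. Proof of Proposition 1

Set $\Phi=Q_0=Q_1=0$ and $A=a_0I$ with $a_0<\operatorname{Re}s_0$. Then $\Lambda\psi''+a_0\psi=s_0\psi$ has a unique solution with a prescribed value at one boundary and zero derivative at the other. Indeed, $\Lambda\,\mathrm d^2/\mathrm dz^2$ with the corresponding homogeneous conditions is self-adjoint and negative for the weight $\Lambda^{-1}$.

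Suppose that the first factor in (2) vanishes at $s_0$. Then $(s_0I-F_0)w=B_0v$ and $Cw=0$ for some $(w,v)\ne0$. Here $w\ne0$, because $B_0$ has full column rank by (A2). For real $s_0$, take $w$ and $v$ real.

For nonreal $s_0$, the vectors $\operatorname{Re}w$ and $\operatorname{Im}w$ are linearly independent. Otherwise $w$ could be scaled to be real. Affine combinations of the equation and its conjugate would then give $(sI-F_0)w\in\operatorname{im}B_0$ for all $s$. This would imply $Z\equiv0$, contradicting (A2).

Let $\psi(0)=v$ and $\psi'(1)=0$. In both cases there is a real $C_0$ with $C_0w=\psi'(0)$. With $B_1=0$, the state $\operatorname{col}(\psi,w,0,0)$ produces no output and is a closed-loop eigenvector for $s_0$.

If the second factor vanishes, take $w\ne0$ and $v$ with $w^\top(s_0I-F_1)=v^\top C_1$ and $w^\top B=0$. Let $\psi'(0)=0$ and $\psi(1)=v$. By the same argument, there is a real $B_1$ with $B_1^\top w=\psi'(1)$. With $C_0=0$, integration by parts shows that
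$$\xi=\int_0^1\psi^\top\Lambda^{-1}x\,\mathrm dz+w^\top w_1$$
satisfies $\dot\xi=s_0\xi$ for every input. Hence $s_0$ belongs to the closed-loop spectrum. ∎
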